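# On the Weakest Regularizer that Trivializes a Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetic field of strength above $\sqrt{p(p-2)}$ leaves the spherical $p$-spin glass with two critical points, and Chaudhari and Soatto based a training algorithm on this transition. We determine what can be gained by replacing the field with an arbitrary $C^3$ regularizer that does not depend on the disorder. Strength is measured by the largest normalized gradient. For every $p\ge3$, the smallest possible growth rate of the expected number of critical points at strength $\nu$ is exactly $\max\{\frac12\log(p-1)-\frac{\nu^2}{2p},\,0\}$. The optimal threshold is therefore $\sqrt{p\log(p-1)}$, and a field with a clipped gradient attains it. For $p\ge6$ the lower bound also holds with high probability, provided the $C^3$ norm of the regularizer is at most $\exp(e^{o(n)})$ in dimension $n$. The quality of the surviving minimum, in contrast, cannot be improved. If the expected number of critical points is subexponential, then with high probability none has normalized spin glass energy below $-\sqrt{p/(p-1)}-o(1)$, a value that the field already approaches.

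## 1. Introduction

The spherical $p$-spin glass is a standard model of a non-convex loss. It has exponentially many critical points (Auffinger et al., 2013), all but two of which disappear in a magnetic field stronger than $\nu_c=\sqrt{p(p-2)}$ (Fyodorov, 2013). Chaudhari and Soatto (2015) read $p$ as the depth of a network and the field as a regularizer. Their algorithm, AnnealSGD, adds a vector of strength about $\nu_c$ to the gradient and then slowly removes it.

A regularizer is chosen by the user, and it need not be linear. This raises two extremal questions. How small can the added gradient be if it must trivialize the landscape? And how good, for the original loss, can the remaining minimum be?

The answer to the first question is
$$\nu_*=\sqrt{p\log(p-1)}.$$
Below $\nu_*$, every regularizer leaves exponentially many critical points on average, however large or irregular its Hessian is (Thm. 2). Above $\nu_*$, a field with a clipped gradient leaves two with high probability. Below $\nu_*$, the same construction attains the optimal exponent (Thm. 3). For $p=16$, the threshold drops from $14.97$ to $6.58$.

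A large average could be caused by rare samples of the disorder. Our main technical result rules this out for $p\ge6$, which is the range of depths in the network model of Chaudhari and Soatto. The lower bound then holds with high probability, with the same exponent, under only a doubly exponential bound on the $C^3$ norm (Thm. 4). For large $p$, even making the expected number of local minima subexponential requires strength $(1-o(1))\nu_*$ (Thm. 5).

For the second question the field is already optimal. No regularizer with subexponentially many critical points on average can bring the normalized loss of its minimum asymptotically below $-\sqrt{p/(p-1)}$ (Thm. 6). This level lies strictly above all local minima of the original loss.

## 2. Related work

Trivialization by a random field was found by Fyodorov and Le Doussal (2014) and Fyodorov (2013). The closest result to ours is that of Belius et al. (2022), who compute the expected number of critical points at every strength of a deterministic field. Huang and Sellke (2023) treat multi-species models. Our construction uses the theorem of Belius et al. near the poles of the sphere.

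Several particular families of nonlinear perturbations have been studied. These include functions of one or finitely many overlaps (Ros et al., 2019; Auffinger et al., 2021; Piccolo, 2023), anisotropic quadratic wells (Ben Arous et al., 2021b), weak on-site potentials (Gershenzon et al., 2022), and separable confining potentials on $\mathbb R^n$ (Chen et al., 2026). These works compute the complexity of a given potential. We are not aware of earlier work that minimizes it over all potentials.

High-probability lower bounds without a regularizer are due to Subag (2017) at low energies, and to Subag and Zeitouni (2021) at all energies for $p\ge32$. We follow them in splitting the second moment by overlap and in treating the conditioning as a rank-two perturbation. An arbitrary regularizer destroys both isotropy and the exact GOE formulas. We compensate by reweighting the critical points and applying hypercontractivity (Nelson, 1973).

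Our determinant estimates combine concentration with a Wegner bound, as in Ben Arous et al. (2021a) and Chen et al. (2026). They also use the equation of Pastur (1972) to get a finite-dimensional form of the Stieltjes transform bound of Biane (1997).

## 3. Preliminaries

### 3.1. Regularized spin glasses

Fix $p\ge3$. For $\sigma\in S^{n-1}(\sqrt n)$ and iid standard Gaussian couplings, let
$$-H(\sigma)=n^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^nJ_{i_1,\dots,i_p}\,\sigma_{i_1}\cdots\sigma_{i_p}.$$
A *regularizer* is a deterministic $C^3$ function $R$ on this sphere, which may depend on $n$. We set
$$-H_R=-H+R.$$
Random regularizers independent of $J$ are handled by conditioning on them.

Derivatives are taken on the sphere. We say that $R$ has *strength at most $\nu$* if $|\nabla R|\le\nu\sqrt n$ everywhere. We write $\mathrm{crt}(H_R)$ for the number of critical points and $\mathrm{crt}_0(H_R)$ for the number of local minima. Put
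$$m=n-1,\qquad k=p-1,\qquad E_c=\sqrt{p/k},\qquad \Theta(\nu)=\tfrac12\log k-\frac{\nu^2}{2p}.$$
Constants $C,c>0$ never depend on $n$ or on the particular regularizer. "With high probability" means with probability tending to one as $n\to\infty$.

The magnetic field of strength $h$ is $R=h\sqrt n\,\sigma_1$. If $h>\nu_c$, then by Belius et al. (2022, Thms. 1.1 and 1.2),
$$\mathbb E\,\mathrm{crt}(H_R)\to2,\qquad -\frac{H(\sigma^*)}n\to\frac p{\sqrt{p+h^2}}\ \text{ in probability},\tag{1}$$
where $\sigma^*$ is the minimizer of $H_R$.

### 3.2. Counting critical points

The proofs take place on the unit sphere, with uniform probability measure $\mu$. Let
$$f(x)=-H(\sqrt n\,x)/\sqrt n,\qquad r(x)=R(\sqrt n\,x)/\sqrt n,\qquad F=f+r.$$
Then $\mathbb Ef(x)f(x')=\langle x,x'\rangle^p$ and $|\nabla r|=|\nabla R|$. Minima of $H_R$ correspond to maxima of $F$.

At a fixed $x$ we have $\nabla f\sim N(0,pI_m)$ and $\nabla^2f=\beta W-pf\,I$, where $\beta=\sqrt{pkm}$. Here $W$ is an $m\times m$ GOE matrix with $\mathbb EW_{ij}^2=(1+\delta_{ij})/m$, and $f,\nabla f,W$ are independent (Auffinger et al., 2013, Lem. 3.2). The matrix $\beta W$ is the Euclidean Hessian of the polynomial $f$, restricted to the tangent space. Write
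$$A_x=\frac{\nabla^2r(x)}\beta,\qquad M_x=\frac{\nabla^2F(x)}\beta=A_x+W-\frac{E_cf(x)}{\sqrt m}\,I.$$

The Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6) states that for any measurable weight $w\ge0$,
$$\mathbb E\sum_{\nabla F(x)=0}w(x,J)=c_n\int e^{-|\nabla r(x)|^2/2p}\;\mathbb E\big[\,|\det M_x|\,w(x,J)\ \big|\ \nabla F(x)=0\big]\,d\mu(x),\tag{2}$$
where $c_n=|S^{n-1}|\,(km/2\pi)^{m/2}$. The conditioning can be dropped when $w$ depends only on $x$, $f(x)$ and $W$. We also use the analogous formula for pairs of points $x'\ne\pm x$. Stirling's formula and the inequality $\Gamma(z+\frac12)\le\sqrt{2\pi}\,(z/e)^z$ give
$$\sqrt2\,(ek)^{m/2}\le c_n\le C(ek)^{m/2}.\tag{3}$$

### 3.3. Determinants with an arbitrary mean

Let $\eta=2m^{-1/5}$, and for symmetric matrices define
$$D(M)=|\det(M+i\eta I)|,\qquad \Phi(A)=\mathbb E\log D(A+W).$$
Let $\Phi_0(b)=\frac1{2\pi}\int_{-2}^2\log|t+b|\,\sqrt{4-t^2}\,dt$. The following lemma is proved in Appendix A.

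**Lemma 1.** *Let $m\ge32$. Uniformly over real symmetric $A,B$ and real $b$:*

1. *$e^{\Phi(A)-Cm^{4/5}}\le\mathbb E|\det(A+W)|\le\|D(A+W)\|_{L^4}\le e^{\Phi(A)+Cm^{4/5}}$;*
2. *$|\Phi(A+bI)-\Phi(A)|\le(1+\eta)\,m|b|$;*
3. *$\Phi(A)\ge-m/2-Cm^{4/5}$;*
4. *$\Phi(bI)\le m\Phi_0(b)+o(m)$;*
5. *$|\det(A+B+bI)|\le D(A)\,(1+\|B\|/\eta)^{\operatorname{rank}B}\,e^{m|b|/2\eta}$.*

## 4. Optimal perturbations of the Hamiltonian

### 4.1. A lower bound for every regularizer

**Theorem 2.** *For all $p\ge3$, $n\ge2$ and every regularizer,*
$$\mathbb E\,\mathrm{crt}(H_R)\ge\sqrt2\,(p-1)^{(n-1)/2}\int e^{-|\nabla r|^2/2p}\,d\mu .$$
*In particular, if $R$ has strength at most $\nu$, then $\mathbb E\,\mathrm{crt}(H_R)\ge c\,e^{n\Theta(\nu)}$.*

By Jensen's inequality, the second claim only needs $\int|\nabla r|^2d\mu\le\nu^2n$.

*Proof.* By (2) and (3), it suffices to show that $\mathbb E|\det M_x|\ge e^{-m/2}$. Since $E_c>1$, the matrix $M_x$ has the law of $B+Y$, where $Y=W+gI/\sqrt m$, the scalar $g$ is standard Gaussian, $B$ is real symmetric, and $B,W,g$ are independent. Condition on $B$.

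We use a cancellation familiar from Euler characteristic computations (Adler and Taylor, 2007). The covariance
$$\mathbb EY_{ij}Y_{ab}=(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}+\delta_{ij}\delta_{ab})/m$$
is symmetric in $j,b$, whereas $\partial_{ij}\partial_{ab}\det$ is antisymmetric in $j,b$. Gaussian integration by parts therefore gives $\frac d{ds}\mathbb E\det(Z+\sqrt s\,Y)=0$. Hence $\mathbb E\det(Z+Y)=\det Z$ for every complex matrix $Z$.

Shifting the contour of the integral over $g$,
$$\mathbb E\big[e^{i\sqrt m\,g}\det(B+Y)\big]=e^{-m/2}\,\mathbb E\det(B+iI+Y)=e^{-m/2}\det(B+iI).$$
The last determinant has modulus at least one. ∎

### 4.2. Clipping the magnetic field

The magnetic field attains the exponent $\Theta(\nu)$ only when $\nu^2\le p(p-2)/(p-1)$ (Belius et al., 2022, Thm. 1.2). Its gradient is largest at the equator, and at larger strengths the critical points that dominate the average move toward the poles. The extra strength at the equator is then wasted, so we remove it.

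Fix $h\in(\nu_c,\,p-1]$ and $0<\nu<h$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $\chi(z)=\int_0^z\kappa(n(\nu-t))\,dt$ equals $z$ for $0\le z\le\nu-1/n$ and never exceeds $\nu$. Writing $\sigma_1=\sqrt n\cos\vartheta$, define the *clipped field*
$$R(\sigma)=n\int_\vartheta^{\pi/2}\chi(h\sin t)\,dt.\tag{4}$$
It has strength at most $\nu$, and its $C^3$ norm is polynomial in $n$. Near each pole it agrees with the magnetic field $h$ up to a constant.

**Theorem 3.** *Let $p\ge3$ and let $R$ be the clipped field (4).*

1. *If $\nu\le\nu_*$, then $\frac1n\log\mathbb E\,\mathrm{crt}(H_R)\to\Theta(\nu)$.*
2. *If $\nu>\nu_*$, then $\mathbb E\,\mathrm{crt}(H_R)\to2$. With high probability, $H_R$ has exactly the same minimizer and maximizer as under the unclipped field $h$, and no other critical points.*

The proof, in Appendix B, bounds (2) at each latitude where the clipping is active.

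### 4.3. The typical number of critical points

**Theorem 4.** *Fix $p\ge6$, $0<\nu<\nu_*$ and $\delta>0$. Suppose that $|\nabla R|\le\nu\sqrt n$ on at least a fraction $\delta$ of the sphere, and that $\|R\|_{C^3}\le\exp(e^{o(n)})$. Then with high probability*
$$\mathrm{crt}(H_R)\ge\exp\big(n\Theta(\nu)-Cn^{4/5}\big).$$

The proof is in Appendix C. We count critical points where $H$ is nearly zero and weight each by the reciprocal of its Kac–Rice density. The weighted points have uniform intensity on the chosen set, whatever $R$ is. We then show that the variance of their total weight tends to zero.

Thus for $p\ge6$, and under this $C^3$ bound, $\nu_*$ is also the optimal threshold for a typical sample of the disorder. Together with Thm. 3 and Markov's inequality, Thm. 4 shows that for $p\ge6$ the clipped field has $\frac1n\log\mathrm{crt}(H_R)\to\max\{\Theta(\nu),0\}$ in probability.

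### 4.4. Removing only the local minima

One might hope to save much more by tolerating saddle points, or by bounding the values of $R$ instead of its gradient. The next theorem limits both savings.

**Theorem 5.** *Let $p\ge3$. Then*
$$\liminf_{n\to\infty}\frac1n\log\mathbb E\,\mathrm{crt}_0(H_R)\ge\begin{cases}\frac12\log p-\frac{\nu^2}{2p}-\frac92&\text{if $R$ has strength at most $\nu$},\\[3pt] \frac12\log p-\log\omega-\frac{11}2&\text{if $\max R-\min R\le\omega n$, where $\omega\ge1$}.\end{cases}$$

A subexponential expected number of local minima therefore requires $\nu^2\ge p(\log p-9)$, which matches $\nu_*^2$ to leading order in $p$. It also requires $\omega\ge e^{-11/2}\sqrt p$. The clipped field trivializes with any $\omega>\pi\nu_*$, which is optimal up to a factor $O(\sqrt{\log p})$. The unclipped field needs $\omega\ge2\nu_c\approx2p$.

*Proof.* We use the contact-set idea of the Alexandrov–Bakelman–Pucci estimate. Let $0<s\le p$ and $g\sim N(0,I_n)$. Let $\Omega$ be a deterministic set that contains the maximizers of $r(x)+s\langle g,x\rangle$ whenever $|g|\le\sqrt n$. This event has probability at least $1/2$.

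Let $\det_+M$ equal $\det M$ if $M\succeq0$, and $0$ otherwise. This function is monotone in the semidefinite order. The gradient of $r+s\langle g,\cdot\rangle$ has density at most $(2\pi s^2)^{-m/2}$, and its Hessian is $\nabla^2r-s\langle g,x\rangle I$. The Kac–Rice formula for this function gives
$$\tfrac12\le|S^{n-1}|\,(2\pi s^2)^{-m/2}\int_\Omega\det\nolimits_+\big(s\sqrt n\,I-\nabla^2r\big)\,d\mu.$$

The event $\{f(x)\ge3\sqrt n,\ \beta W\preceq2p\sqrt n\,I\}$ has probability $e^{-9n/2-o(n)}$. On it, $-\nabla^2F\succeq s\sqrt n\,I-\nabla^2r$. So (2) yields
$$\mathbb E\,\mathrm{crt}_0(H_R)\ge(s^2/p)^{m/2}\,e^{-9n/2-o(n)}\inf_\Omega e^{-|\nabla r|^2/2p}.$$

For the first bound, take $s=p$ and let $\Omega$ be the whole sphere. For the second, take $s=p/\omega$. When $|g|\le\sqrt n$, a maximizer $x$ satisfies $s(|g|-\langle g,x\rangle)\le\omega\sqrt n$, and hence
$$|\nabla r(x)|^2=s^2\big(|g|^2-\langle g,x\rangle^2\big)\le2s\omega n=2pn.$$
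We may therefore take $\Omega=\{|\nabla r|^2\le2pn\}$. ∎

### 4.5. Quality of the surviving minimum

The last theorem places no restriction on the strength.

**Theorem 6.** *Fix $p\ge3$ and $\delta>0$. Uniformly over all regularizers,*
$$\mathbb E\,\#\{\sigma:\nabla H_R(\sigma)=0,\ |H(\sigma)|\ge n(E_c+\delta)\}\le e^{-n\delta^2/2+o(n)}\;\mathbb E\,\mathrm{crt}(H_R).$$
*Consequently, if $\mathbb E\,\mathrm{crt}(H_R)\le e^{sn+o(n)}$, then with high probability every critical point of $H_R$ satisfies*
$$\frac{|H(\sigma)|}n\le\sqrt{\frac p{p-1}}+\sqrt{2s}+o(1).$$
*At $s=0$ the constant is sharp.*

*Proof.* Write $f(x)=\sqrt m\,u$, so that $|H|/n\le|u|$. By Lem. 1(1), the contribution of $(x,u)$ to (2) is a factor independent of $u$ times $\exp(\psi_x(u)+O(n^{4/5}))$, where
$$\psi_x(u)=\Phi(A_x-E_cuI)-mu^2/2.$$
Let $u_1=(1+\eta)E_c$. Lem. 1(2) gives $|\psi_x'(u)+mu|\le mu_1$. Thus $\psi_x(u)\le\psi_x(u_1)-m(u-u_1)^2/2$ for $u\ge u_1$, while $\psi_x\ge\psi_x(u_1)-C$ on $[u_1-1/m,\,u_1]$. Therefore
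$$\int_{E_c+\delta}^\infty e^{\psi_x}\,du\le e^{-n\delta^2/2+o(n)}\int_{\mathbb R}e^{\psi_x}\,du.$$
The same argument applies to the negative tail. Integrating over $x$ proves the first claim, and Markov's inequality gives the second. Sharpness follows from (1) as $h\downarrow\nu_c$. ∎

By Thm. 3, the clipped field approaches the optimal strength and the optimal energy simultaneously, as $\nu\downarrow\nu_*$ and $h\downarrow\nu_c$.

With high probability, all local minima of $H$ have $H/n\le-2\sqrt{k/p}+o(1)$ (Auffinger et al., 2013), and $2\sqrt{k/p}>E_c$. Also $\max|\nabla H|\le C\sqrt n$ with high probability, by the standard bound on the norm of a Gaussian tensor. So whenever $\mathbb E\,\mathrm{crt}(H_R)=e^{o(n)}$, every critical point of $H_R$ is with high probability at distance at least $c\sqrt n$ from every local minimum of $H$. The preservation of local minima asserted by Chaudhari and Soatto (2015, Thm. 5) therefore fails in the polynomial regime, and no other regularizer can restore it.

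## 5. Discussion

For $p\in\{3,4,5\}$ we have proved that $\nu_*$ is optimal only for the expected count. The first inequality of Lem. C-1 requires $k\log k\ge2(k-1)$ near overlap one, and this fails for these three values. We do not determine the high-probability threshold there.

We also leave open whether the $C^3$ bound in Thm. 4 can be dropped, and whether the factor $\sqrt{\log p}$ in Sec. 4.4 can be removed. Independence from the disorder is essential, since a regularizer that sees $J$ can cancel $H$ and place a unique minimum anywhere. All of our statements concern the spin glass, and we make no claim about trained networks.

## 6. Conclusions

For the expected number of critical points, the strength needed to trivialize the $p$-spin landscape can be lowered from $\sqrt{p(p-2)}$ to $\sqrt{p\log(p-1)}$ and no further. For $p\ge6$ and under a mild derivative bound, the same holds for the typical number. Clipping the field achieves this without moving the minimizer. The limiting energy of that minimizer at the critical field is the best possible among regularizers with a subexponential expected count.

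## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Aizenman, M., Peled, R., Schenker, J., Shamis, M. and Sodin, S. (2017). Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.
- Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66.
- Auffinger, A., Ben Arous, G. and Li, Z. (2021). Sharp complexity asymptotics and topological trivialization for the $(p,k)$ spiked tensor model. arXiv:2106.09768.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Belius, D., Černý, J., Nakajima, S. and Schmidt, M. (2022). Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.* 186.
- Ben Arous, G., Bourgade, P. and McKenna, B. (2021a). Exponential growth of random determinants beyond invariance. arXiv:2105.05000.
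- Ben Arous, G., Bourgade, P. and McKenna, B. (2021b). Landscape complexity beyond invariance and the elastic manifold. arXiv:2105.05051.
- Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.
- Chaudhari, P. and Soatto, S. (2015). On the energy landscape of deep networks. arXiv:1511.06485.
- Chen, W.-K., Lu, T.-L. and Sen, A. (2026). Complexity of the $p$-spin Hamiltonian with a non-rotationally invariant potential. arXiv:2602.11036.
- Fyodorov, Y. (2013). High-dimensional random fields and random matrix theory. arXiv:1307.2379.
- Fyodorov, Y. and Le Doussal, P. (2014). Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.* 154.
- Gershenzon, I., Lacroix-A-Chez-Toine, B., Raz, O., Subag, E. and Zeitouni, O. (2022). On-site potential creates complexity in systems with disordered coupling. arXiv:2206.10554.
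- Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Pastur, L. (1972). On the spectrum of random matrices. *Theor. Math. Phys.* 10.
- Piccolo, V. (2023). Topological complexity of spiked random polynomials and finite-rank spherical integrals. arXiv:2312.12323.
- Ros, V., Ben Arous, G., Biroli, G. and Cammarota, C. (2019). Complex energy landscapes in spiked-tensor and simple glassy models. arXiv:1804.02686.
- Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.* 45.
- Subag, E. and Zeitouni, O. (2021). Concentration of the complexity of spherical pure $p$-spin models at arbitrary energies. arXiv:2109.03163.

## Appendix A. Proof of Lemma 1

The function $t\mapsto\log|t+i\eta|$ is $1/(2\eta)$-Lipschitz. In the Frobenius norm, $W$ is a $\sqrt{2/m}$-Lipschitz function of a standard Gaussian vector.

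**Part 1.** It follows that $\log D(A+W)$ is a $1/(\sqrt2\,\eta)$-Lipschitz function of that vector. Gaussian concentration gives $\|D(A+W)\|_{L^4}\le e^{\Phi(A)+\eta^{-2}}$.

By Aizenman et al. (2017, Thm. 1), the expected number of eigenvalues of $A+W$ in any interval of length $\ell$ is at most $Cm\ell$, uniformly in $A$. Since $\int\frac12\log(1+\eta^2/t^2)\,dt=\pi\eta$, we get
$$\mathbb E\log|\det(A+W)|\ge\Phi(A)-Cm\eta.$$
Jensen's inequality gives the lower bound.

**Parts 2 and 3.** For $\tau\ge\eta$ let $G=(A+W-i\tau)^{-1}$, $g=\frac1m\operatorname{tr}G$, $\bar g=\mathbb Eg$ and $v=\operatorname{Im}\bar g>0$. Gaussian integration by parts gives $\mathbb E[WG]=-\mathbb E[gG+G^2/m]$, so
$$(A-i\tau-\bar g)\,\mathbb EG=I+\mathbb E\big[(g-\bar g)G+G^2/m\big].$$
The Poincaré inequality gives $\mathbb E|g-\bar g|\le\sqrt2/(m\tau^2)$. The matrix $Q=(A-i\tau-\bar g)^{-1}$ has norm at most $1/(\tau+v)$. Hence
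$$\big|\bar g-\tfrac1m\operatorname{tr}Q\big|\le\epsilon(\tau):=\frac2{m\tau^4}+\frac1{m\tau^3}.$$
Moreover, $\operatorname{Im}\frac1m\operatorname{tr}Q=(\tau+v)T$, where $T=\frac1m\operatorname{tr}QQ^*$.

At $\tau=\eta$ we have $\epsilon(\eta)\le\eta$. Thus $(\eta+v)T\le v+\eta$, so $T\le1$, and Cauchy–Schwarz gives $|\bar g|\le1+\eta$. The derivative of $\Phi$ in the direction $I$ is $m\operatorname{Re}\bar g$. This proves Part 2.

For every $\tau\ge\eta$ we also have $v\le1/(\tau+v)+\epsilon(\tau)$. Hence $v\le v_0+\epsilon(\tau)$, where $v_0(\tau)>0$ solves $v_0=1/(\tau+v_0)$. The function $\tau\mapsto\frac1m\mathbb E\log|\det(A+W+i\tau)|$ has derivative $v$ and is at least $\log\tau$. So for every $\ell>\eta$,
$$\frac{\Phi(A)}m\ge\log\ell-\int_0^\ell v_0\,d\tau-\int_\eta^\infty\epsilon\,d\tau.$$
The substitution $\tau=1/v_0-v_0$ shows that the first integral is $\log\ell+\frac12+o(1)$ as $\ell\to\infty$. The second is $O(m^{-2/5})$. This proves Part 3.

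**Part 4.** Fix $\tau>0$. For large $m$, replacing $\eta$ by $\tau$ only increases $\Phi$. The functions $t\mapsto\log|t+b+i\tau|$ are Lipschitz uniformly in $b$, and the mean spectral measure of $W$ tends to the semicircle law in the 1-Wasserstein distance. The semicircle density is at most $1/\pi$, so $\Phi(bI)/m\le\Phi_0(b)+\tau+o(1)$ uniformly in $b$. Now let $\tau\downarrow0$.

**Part 5.** The Lipschitz bound gives $|\det(A+B+bI)|\le e^{m|b|/2\eta}D(A+B)$. Also
$$D(A+B)=D(A)\,\big|\det\big(I+(A+i\eta)^{-1}B\big)\big|,$$
and $(A+i\eta)^{-1}B$ has at most $\operatorname{rank}B$ nonzero eigenvalues, each of modulus at most $\|B\|/\eta$. ∎

## Appendix B. Proof of Theorem 3

On the two caps $\{h\sin\vartheta<\nu-1/n\}$, the critical points are those of the unclipped field. By (1), their expected number is at most $2+o(1)$. It remains to treat the belt between the caps.

On the belt, $\phi(\vartheta):=\chi(h\sin\vartheta)=\nu+O(1/n)$. The Hessian of $r$ has one eigenvalue $-\sqrt n\,\phi'$, with $|\phi'|\le h$, and its other eigenvalues equal $-\sqrt n\,\phi\cot\vartheta$. By symmetry take $\vartheta\le\pi/2$, and set
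$$y=\nu^2/p,\qquad t=\cot^2\vartheta,\qquad a=\sqrt{yt/k}.$$
Given $f(x)=\sqrt m\,u$, the matrix $M_x$ equals $W-(a+E_cu+O(1/n))I$ plus a matrix of rank at most one and bounded norm.

The function $\Phi_0$ is even and $C^1$. It equals $b^2/4-1/2$ on $[-2,2]$. For $g\in(0,1]$ it satisfies $\Phi_0(g+1/g)=g^2/2-\log g$ and $\Phi_0'(g+1/g)=g$, so it is concave on $[2,\infty)$. Consequently
$$\Phi_0(b)\le b^2/4-1/2\quad\text{for all }b,\tag{B-1}$$
$$\Phi_0(b)\le bg-g^2/2-\log g-1\quad\text{for }b\ge2,\ 0<g\le1.\tag{B-2}$$
Since $\Phi_0''\le1/2$ and $E_c^2\le3/2$, the function $u\mapsto\Phi_0(a+E_cu)-u^2/2$ is uniformly strictly concave.

The angle $\vartheta$ has density at most $C\sqrt n\sin^{n-2}\vartheta$. By (2), (3) and Parts 1, 4 and 5 of Lem. 1, the expected number of critical points in the belt is at most $\exp\big(n\max_{h\sin\vartheta\ge\nu}\Sigma(\vartheta)+o(n)\big)$. Here $\Sigma$ is the continuous function
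$$\Sigma(\vartheta)=\tfrac12(1+\log k-y)+\log\sin\vartheta+\max_u\big[\Phi_0(a+E_cu)-u^2/2\big].$$

Substituting (B-1) gives
$$2\Sigma\le\log\frac k{1+t}-y\Big(1-\frac t{k-1}\Big).\tag{B-3}$$
The maximum in this bound is attained at $a+E_cu=2ka/(k-1)$, which exceeds $2$ exactly when $yt>(k-1)^2/k$. There are three cases.

*Case 1: $t<k-1$.* The function $\log(k/(1+t))$ is convex, so it lies below its chord on $[0,k-1]$. Then (B-3) gives
$$2\Sigma\le\Big(1-\frac t{k-1}\Big)(\log k-y).$$

*Case 2: $t\ge k-1$ and $yt\le(k-1)^2/k$.* Using $\log z\le z-1$ in (B-3),
$$2\Sigma\le(t-k+1)\Big(\frac{k-1}{kt}-\frac1{1+t}\Big)\le0.$$
This case requires $y\le(k-1)/k<\log k$.

*Case 3: $t\ge k-1$ and $yt>(k-1)^2/k$.* The bound (B-1) is exact to first order at $b=2$. By concavity, the true maximizer therefore also has $a+E_cu>2$. Apply (B-2) with $g=\sqrt k\sin\vartheta\le1$ and maximize over $u$. The maximum in $\Sigma$ is then at most $ag+g^2/(2k)-\log g-1$, which gives
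$$2\Sigma\le-(\sqrt y-\cos\vartheta)^2.$$

If $\nu\le\nu_*$, that is $y\le\log k$, all three cases give $\Sigma\le\Theta(\nu)$. Together with Thm. 2, this proves Part 1.

Now let $y>\log k$. Case 1 gives $\Sigma<0$, and Case 2 does not occur. In Case 3, note that $\cos^2\vartheta\le1-py/h^2$ on the belt. This is less than $y$, because
$$y\,(1+p/h^2)>(1+p/k^2)\log k>1.$$
The last inequality reads $\frac74\log2>1$ when $p=3$, and follows from $\log k>1$ when $p\ge4$.

Thus $\max\Sigma<0$, and the expected number of critical points in the belt is exponentially small. Since $H_R$ always has at least two critical points, $\mathbb E\,\mathrm{crt}(H_R)\to2$, and with high probability they are the two critical points of the unclipped field. The two Hamiltonians differ by a constant near each of these points, so their minimizers and maximizers agree. ∎

## Appendix C. Proof of Theorem 4

For two points at angle $\theta\in(0,\pi)$, let $q=\cos\theta$ and define
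$$\rho=q^{p-2}(1-p\sin^2\theta),\qquad \Lambda=\frac{1-q^{2k}}{1-q^2},\qquad \lambda_0=\frac{|q|^k}{1+|q|^k},\qquad \lambda_1=\max\Big\{\lambda_0,\frac{|\rho|}{1+|\rho|}\Big\}.$$
For $p\ge6$ we have $\log k\ge\log\Lambda\ge\log(1+q^2+q^4)\ge q^2$.

**Lemma C-1.** *For $p\ge6$,*
$$2\lambda_0\log k\le\log\Lambda,\qquad 2\lambda_1\log k\le1+\log\Lambda,\qquad 1-\rho^2\ge c\sin^2\theta.$$

*Proof.* We may assume $q=e^{-\tau}\in(0,1)$.

*First inequality.* Hold $q^k$ fixed and vary the real parameter $k\ge1$. Then $d\log\Lambda/d\log k=2\tau/(e^{2\tau}-1)$ increases with $k$, and $\log\Lambda=0$ at $k=1$. So $\log\Lambda/\log k$ increases with $k$, and it suffices to take $k=5$.

Suppose $\tau\ge0.36$. Then $q<0.7$. Since $q^3/(1+q^5)$ is increasing, $2\lambda_0\log5\le0.95\,q^2\le\log\Lambda$.

Suppose $\tau\le0.36$. We have $\Lambda=e^{-4\tau}(1+2\cosh2\tau+2\cosh4\tau)\ge5e^{-4\tau}(1+4\tau^2)$. Using $\log(1+z)\ge2z/(2+z)$ and $\tanh z\ge z-z^3/3$,
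$$\log\frac5\Lambda\le4\tau-\frac{4\tau^2}{1+2\tau^2}\le4\tau-\frac{25}3\tau^3\le1.6\tanh\frac{5\tau}2\le(1-2\lambda_0)\log5.$$

*Second and third inequalities.* Put $z=\sin^2\theta$. If $pz\le1$, then $|\rho|\le q^p\le1-z$ and $\lambda_1=\lambda_0$, so both claims follow.

Let $pz>1$. Then $|\rho|\le(pz-1)e^{-pz/3}\le3e^{-4/3}<1$, which gives the third claim. For the second we may assume $\lambda_1=|\rho|/(1+|\rho|)$. As $2\lambda_1\le1$, it suffices to show that $2\lambda_1\log(k/\Lambda)\le1$.

Set $t=(p-2)z$. The inequality $(1-z)^{k-1}(1+t)\le1$ rearranges to $k/\Lambda\le1+t$. So it suffices to show that
$$|\rho|\,\big(2\log(1+t)-1\big)\le1.$$
With $w=t/(2-z)$, the bound $-\log(1-z)\ge2z/(2-z)$ gives $|\rho|\le e^{-w}(t+2z-1)$. The tangent line at $t=4$ gives $2\log(1+t)-1\le0.4\,(t+1.55)$. By the AM–GM inequality, the product is at most $0.4\,(t+z+0.275)^2e^{-w}$.

Finally, $t+z=2w+z(1-w)\le\max\{2w,1+w\}$. Maximizing over $w$ bounds the product by $\max\{6.4\,e^{-1.8625},\ 1.6\,e^{-0.725}\}<1$. ∎

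### C.1. A weighted count

After a reflection if necessary, for large $n$ the set
$$\Omega=\{x:\ |\nabla r(x)|\le\nu\sqrt n,\ x_1\ge1/n\}$$
has measure at least $\delta/3$. Any two of its points are at angle at most $\pi-2/n$. Define
$$X_x=|\det M_x|\,\mathbf 1\{|f(x)|\le1\},\qquad K(x)=c_n\,e^{-|\nabla r(x)|^2/2p}\;\mathbb EX_x.$$
By Parts 1 and 2 of Lem. 1,
$$e^{\Phi(A_x)-Cn^{4/5}}\le\|X_x\|_{L^1}\le\|X_x\|_{L^2}\le e^{\Phi(A_x)+Cn^{4/5}}.\tag{C-1}$$
Part 3 and (3) then give
$$K\ge e^{n\Theta(\nu)-Cn^{4/5}}\quad\text{on }\Omega.\tag{C-2}$$

We first discard critical points that are extremely close together. The second and third derivatives of $F$ are bounded by $L=\|r\|_{C^3}+C|J|$, where $|J|$ is the Euclidean norm of the couplings. Set
$$\theta_0=\big(n\|r\|_{C^3}+n^{p+1}\big)^{-n}.$$
By hypothesis, $\log(1/\theta_0)\le e^{o(n)}$. Call a critical point *flat* if $|\det\nabla^2F|\le\theta_0L^m$ there. If two critical points are within angle $\theta_0$, Taylor's theorem shows that both Hessians have a singular value at most $L\theta_0$. So both are flat.

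For $x\in\Omega$, the law of $J$ given $\nabla F(x)=0$ is Gaussian, with covariance at most $I$ and mean of norm $O(\sqrt n)$. By (2), the expected number of flat points in $\Omega$ is at most $C\theta_0(\|r\|_{C^3}+Cn^p)^m=o(1)$.

Let $Z$ be the sum of $1/K(x)$ over the non-flat critical points $x\in\Omega$ with $|f(x)|\le1$. By (2) and (C-2), $\mathbb EZ=\mu(\Omega)-o(1)$. We will prove that
$$\mathbb EZ^2\le\mu(\Omega)^2+o(1).\tag{C-3}$$
Chebyshev's inequality then gives $Z\ge\delta/6$ with high probability. Since $\mathrm{crt}(H_R)\ge Z\inf_\Omega K$, the theorem follows.

The two-point Kac–Rice formula gives
$$\mathbb EZ^2\le\int_\Omega\frac{d\mu}K+\iint_{\Omega^2\cap\{\theta\ge\theta_0\}}\mathcal P\,\mathcal Q\;d\mu\,d\mu,\qquad \mathcal Q=\frac{\mathbb E^*[X_xX_{x'}]}{\mathbb EX_x\;\mathbb EX_{x'}}.$$
Here $\mathbb E^*$ denotes conditioning on $\nabla F(x)=\nabla F(x')=0$, and $\mathcal P$ is the joint density of these two gradients at zero divided by the product of their marginal densities. The first integral is $o(1)$ by (C-2).

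### C.2. The density of the gradients

Let $y=\nu^2/p<\log k$. The standardized gradient $\xi=\nabla f(x)/\sqrt p$ must take the value $a=-\nabla r(x)/\sqrt p$, and $|a|^2\le ny$. Define $\xi'$ and $a'$ in the same way at $x'$.

Let $V=\{x,x'\}^\perp$, and let $e,e'$ be the unit tangents at $x,x'$ of the great circle through both points. Differentiating $\langle x,x'\rangle^p$ shows that $(\xi,\xi')$ splits into independent pairs of coordinates. The $n-2$ pairs in $V$ have correlation $q^k$, and the pair along $e,e'$ has correlation $\rho$.

Let $\Gamma$ be the covariance of $(\xi,\xi')$, and let $\Delta^2=(a,a')^\top\Gamma^{-1}(a,a')$. Then
$$\mathcal P=(1-q^{2k})^{-(n-2)/2}\,(1-\rho^2)^{-1/2}\;e^{(|a|^2+|a'|^2-\Delta^2)/2}.\tag{C-4}$$
Let $\zeta$ be the squared cosine of the angle between $a$ and $e$, with $\zeta=0$ if $a=0$, and define $\zeta'$ likewise. A $2\times2$ correlation matrix with off-diagonal entry $\varrho$ has inverse at least $I/(1+|\varrho|)$. Therefore
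$$\tfrac12\big(|a|^2+|a'|^2-\Delta^2\big)\le\mathcal E:=ny\Big(\lambda_0+(\lambda_1-\lambda_0)\frac{\zeta+\zeta'}2\Big).\tag{C-5}$$

### C.3. Small overlaps

Suppose $0<|q|\le n^{-1/15}$. Since $p\ge6$, (C-4) and (C-5) give $\mathcal P\le e^{Cnq^4}$.

Let $U$ be the standard Gaussian vector made of $f(x)$ and the standardized entries of $W$ at $x$, so that $X_x$ is a function of $U$. Define $U'$ in the same way at $x'$. We claim that the cross-covariance of $(\xi,U)$ and $(\xi',U')$ has operator norm at most $Cq^2$.

Indeed, every linear functional of $(\xi,U)$ has the form $\langle J,\mathrm{Sym}(x^{\otimes(p-2)}\otimes B)\rangle$ with $B$ symmetric. Expand the symmetrization as an average over permutations. The variance of the functional is an average of the nonnegative terms $\|B\|_F^2$, $|Bx|^2$ and $(x^\top Bx)^2$, so it is at least $\binom p2^{-1}\|B\|_F^2$. In its covariance with such a functional at $x'$, every term pairs $x$ with $x'$ at least $p-4$ times. That covariance is thus at most $|q|^{p-4}\|B\|_F\|B'\|_F$ in absolute value, which proves the claim.

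By Gaussian regression, the following hold under $\mathbb E^*$.

- The canonical correlations of $U$ and $U'$ are at most $Cq^2$.
- The mean $b$ of $U$ satisfies $|b|^2\le Cnq^4$.
- The covariance of $U$ is $I$ minus a positive semidefinite matrix of rank at most $2m$ and norm at most $Cq^4$. So the density of $U$ is at most $e^{Cnq^4}$ times that of $N(b,I)$.

The last two statements also hold for $U'$.

Let $\epsilon=n^{1/10}q^2\le n^{-1/30}$. Nelson's inequality says that nonnegative functions of two jointly Gaussian vectors with canonical correlations at most $\epsilon$ satisfy $\mathbb E[XX']\le\|X\|_{L^{1+\epsilon}}\|X'\|_{L^{1+\epsilon}}$. For large $n$ it applies under $\mathbb E^*$.

Hölder's inequality gives $\mathbb E\varphi(U+b)\le e^{|b|^2/2\epsilon}\|\varphi(U)\|_{L^{1+\epsilon}}$ for standard Gaussian $U$ and $\varphi\ge0$. Hence
$$\big(\mathbb E^*X_x^{1+\epsilon}\big)^{1/(1+\epsilon)}\le e^{Cnq^4/\epsilon}\,\|X_x\|_{L^{(1+\epsilon)^2}}\le e^{Cnq^4/\epsilon+C\epsilon n^{4/5}}\;\mathbb EX_x,$$
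where the last step interpolates between $L^1$ and $L^2$ and uses (C-1). Both terms in the exponent are $O(n^{9/10}q^2)$, and so is $nq^4$. Thus
$$\mathcal{PQ}\le\exp(Cn^{9/10}q^2).$$
Under $\mu\otimes\mu$, the mean of $e^{nq^2/4}$ is bounded, so the mean of $\exp(Cn^{9/10}q^2)-1$ tends to zero. Small overlaps therefore contribute at most $\mu(\Omega)^2+o(1)$.

### C.4. Large overlaps

Suppose $|q|>n^{-1/15}$. Expand $f$ in an orthonormal basis adapted to $V$. The two gradients involve only monomials of degree at most one in the $V$-coordinates. The $V\times V$ block of $W$ involves only monomials of degree two in them, so the conditioning does not affect it.

Form $\widehat W$ from $W$ by replacing the row and column of $e$ with independent GOE entries. Under $\mathbb E^*$, the matrix $\widehat W$ is GOE. The difference $B=W-\widehat W$ has rank at most two.

Conditioning reduces covariances, and it moves the mean of any unit-variance Gaussian functional by at most $\Delta$. Hence $(\mathbb E^*\|B\|^8)^{1/8}\le C(1+\Delta)$. Part 5 of Lem. 1, with $|b|\le E_c/\sqrt m$, gives
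$$X_x\le e^{Cn^{4/5}}\,D(A_x+\widehat W)\,(1+\|B\|/\eta)^2.$$
Applying Cauchy–Schwarz twice, and then Lem. 1(1) and (C-1), we get $\mathcal Q\le e^{Cn^{4/5}}(1+\Delta)^4$.

Next, $(1+\Delta)^4\le Cn^2e^{\Delta^2/2n}$. By (C-5),
$$\tfrac12\big(|a|^2+|a'|^2-(1-\tfrac1n)\Delta^2\big)\le\mathcal E+y.$$
With (C-4) and the third inequality of Lem. C-1, this yields
$$\mathcal{PQ}\le e^{Cn^{4/5}}\,(1-q^{2k})^{-(n-2)/2}\,\frac{e^{\mathcal E}}{\sin\theta}.$$

We integrate the right side over all pairs on the sphere at angle $\theta$. Given $x$, the direction $e$ is uniform in the tangent space. So $\zeta$ is either identically zero or has density at most $C\sqrt n\,\zeta^{-1/2}e^{-n\zeta/2}$ on $[0,1]$. The same holds for $\zeta'$ given $x'$. By convexity of the exponential, the average of $e^{\mathcal E}$ is at most
$$C\sqrt n\,\exp\big(n\max\{y\lambda_0,\ y\lambda_1-\tfrac12\}\big)\le C\sqrt n\,\Lambda^{\alpha n/2},\qquad \alpha=\frac y{\log k}<1.$$
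The last step uses the first two inequalities of Lem. C-1, together with $y\lambda_1-\frac12\le\alpha(\lambda_1\log k-\frac12)$.

The angle $\theta$ has density at most $C\sqrt n\sin^{n-2}\theta$, which combines with $(1-q^{2k})^{-(n-2)/2}$ to give $\Lambda^{-(n-2)/2}$. Since $q^2\le\log\Lambda\le\log k$, large overlaps contribute at most
$$\int_{\theta_0}^{\pi-2/n}\mathbf 1\{|q|>n^{-1/15}\}\;e^{Cn^{4/5}-(1-\alpha)nq^2/2}\,\frac{d\theta}{\sin\theta}.$$
The range $|q|\le1/2$ gives $O(e^{-cn^{13/15}})$. The range $|q|>1/2$ gives $O(e^{-cn}\log(n/\theta_0))=o(1)$. This proves (C-3), and with it Thm. 4. ∎
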